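\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\DeclareMathOperator{\Def}{def}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb E}
\newcommand{\Reg}{\mathcal R}
\newcommand{\Gen}{\mathcal G}
\newcommand{\Zs}{\mathcal Z}
\newcommand{\Hyp}{\mathsf H}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\ev}{\boldsymbol e}
\newcommand{\Q}{\boldsymbol Q}
\newcommand{\Qt}{\widetilde{\boldsymbol Q}}
\newcommand{\Dt}{\widetilde D}
\newcommand{\Gau}{\boldsymbol N}

\begin{document}
\title{Community Detection: Sharp Thresholds for Converting One Weighted Graph into Another}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Weighted stochastic block models are usually compared through a single number, the divergence that governs exact recovery. This paper determines when one model is at least as informative as another for \emph{every} inference task, that is, when a graph from the first can be converted into a graph from the second with the same unknown communities. We treat any fixed number of communities and general weight distributions, on complete or sparse graphs, at the scale of exact recovery and under a moment condition on the likelihood ratios. The conversion has a sharp threshold, given by two explicit convex sets. On one side of it the total variation error tends to zero, and on the other it tends to one. For two symmetric communities we obtain the exact cost of Gaussian approximation in both directions. In particular, Gaussian weights are the least informative among all weights with the same exact recovery divergence.
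\end{abstract}

\section{Introduction}

The exact recovery threshold of the stochastic block model was found for two communities in~\cite{abh,mns}, and in general, through the Chernoff--Hellinger divergence, in~\cite{as}. Thresholds and optimal error rates for labeled and weighted graphs were obtained in~\cite{jl,yp,xjl,adl}. In all these works the answer comes from a genie-aided test, in which every label but one is revealed.

Esmaeili and Nosratinia~\cite{en} analyze this test for complete graphs with Gaussian or exponential weights. They treat incomplete graphs by substituting a Gaussian model with matching moments. Such a substitution is attractive because one tractable model could then answer questions about many kinds of data. These questions go beyond exact recovery: one may want a short list of labels for each node, a set of nodes whose labels are certain, or a test of a property of the partition. This leads to the problem solved here. \emph{When can one weighted block model stand in for another?}

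The classical way to make this precise is due to Blackwell and Le~Cam~\cite{blackwell,lecam}. One asks for a randomized map, not depending on the labels, that turns a sample of one model into a sample of the other. Three lines of work come closest. At bounded signal-to-noise ratio, block models of growing degree have asymptotically the same mutual information per node as a Gaussian model~\cite{dam}; this compares one functional and gives no map. Maps that change the weight distribution are known for submatrix detection~\cite{bbh}; they are tight up to subpolynomial factors, whereas the thresholds here depend on constants. Finally, for independent samples under finitely many hypotheses, exact conversion is generically characterized by R\'enyi divergences~\cite{mpst,ffht}, and for two hypotheses the optimal conversion rate with exponentially small error is known~\cite{lcrtk}. Our one-node condition is a $K$-hypothesis counterpart of the last result. A graph, however, has exponentially many hypotheses, and each weight carries information about two labels. To our knowledge no sharp conversion threshold between block models has been published.

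This paper makes two contributions. First, we find the sharp conversion threshold between any two models of a class that includes complete Gaussian and exponential graphs and sparse weighted graphs, with a strong converse. Second, for two symmetric communities we compute the strongest Gaussian model that a given graph can produce and the weakest Gaussian model that can produce it. Below the exact recovery threshold, these two coincide for the complete graphs just mentioned and differ for sparse graphs. The main new tools are a decoupling inequality for the rows of a weighted graph, and a representation of any model in the class as an approximate mixture of models whose likelihood factors over the nodes.

\section{System Model \& Main Results}

Notation: $\theta=\frac{\log n}{n}$, the unit vectors of $\mathbb R^K$ are $\ev_k$, and $\one$ is the all-ones vector. Inequalities between vectors and the minimum $\wedge$ are coordinatewise, and $|x|$ is the maximum norm. For a measure, $|\mu|$ is its total mass. Put $\Hyp=\{\alpha\in\mathbb R^K:\sum_k\alpha_k=1\}$. The letter $C$ denotes constants independent of $n$, and ``w.h.p.'' means with probability $1-o(1)$.

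Fix $K\ge2$ and a positive probability vector $\rho$. The label vector $\sigma$ ranges over
\[
\Sigma_n=\Big\{\sigma\in[K]^n:\ \sigma_i=i\ \text{ and }\ \big||\sigma^{-1}(i)|-\rho_in\big|\le\sqrt n\log n\ \text{ for all } i\in[K]\Big\}.
\]
The constraint $\sigma_i=i$ names the communities. A \emph{model} is a known symmetric matrix $\Q=(Q_{ij})$ of mutually absolutely continuous distributions, which may depend on $n$. Given $\sigma$, the weights $A_{uv}\sim Q_{\sigma_u\sigma_v}$, $u<v$, are independent. Their joint law is $\Q_\sigma$. A missing edge is one more value of the weight.

Let $q_{ij}=dQ_{ij}/dQ_{11}$ and $\Delta=\max_{i,j}|\log q_{ij}|$. Integrals over a single weight are with respect to $Q_{11}$ unless indicated. We assume:
\begin{itemize}
\item[(A1)] $\int\Delta^2e^{a\Delta}=O(\theta)$ for every fixed $a>0$.
\item[(A2)] For every $\alpha\in\Hyp$ the limit
\begin{equation}\label{eq:profile}
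D(\alpha)=\lim_{n\to\infty}\frac1\theta\sum_j\rho_j\Big(1-\int\prod_kq_{kj}^{\alpha_k}\Big)
\end{equation}
exists, and $c_0:=\min_{i\ne j}D\big(\frac{\ev_i+\ev_j}2\big)>0$.
\end{itemize}
We call $D$ the \emph{profile} of the model. Condition (A1) holds for Gaussian weights with means $O(\sqrt\theta)$ and variances $1+O(\sqrt\theta)$, for exponential weights with rates $1+O(\sqrt\theta)$, and for Bernoulli weights with means $\frac12+O(\sqrt\theta)$. It also holds for graphs with edge probabilities $a_{ij}\theta$, $a_{ij}>0$, that are unweighted or carry fixed Gaussian weights of a common variance.

The \emph{deficiency} of a source $\Q$ with respect to a target $\Qt$ is
\[
\Def(\Q,\Qt)=\inf_{\mathsf T}\ \max_{\sigma\in\Sigma_n}\ d_{\rm TV}\big(\mathsf T\Q_\sigma,\ \Qt_\sigma\big),
\]
where $\mathsf T$ ranges over Markov kernels. The same definition applies to any two families of laws indexed by $\Sigma_n$, and it obeys the triangle inequality. For every loss with values in $[0,1]$, any risk attainable from the target is attainable from the source up to $\Def(\Q,\Qt)$.

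To a profile we attach the convex set
\[
\Reg(D)=\{x\in\mathbb R^K:\ \langle\alpha,x\rangle\ge D(\alpha)\ \text{ for all }\alpha\in\Hyp\}.
\]
A point $x$ describes an event in the genie-aided test that has probability about $n^{-x_k}$ under label $k$. Write $D\succeq\Dt$ if the following covering and packing conditions hold:
\begin{itemize}
\item[(C)] For every $x\in\Reg(D)$ there is $y\in\Reg(\Dt)$ with $x\ge y\wedge\one$.
\item[(P)] For every $y\in\Reg(\Dt)$ and every $k$ with $y_k<1$ there is $x\in\Reg(D)$ with $x\ge y\wedge\one$ and $x_k=y_k$.
\end{itemize}
Informally, the target must have room for every ambiguous event of the source, and the source must match every confident event of the target. The truncation appears because events rarer than $1/n$ occur at no node.

\begin{Theorem}\label{thm:main}
Let $\Q$ and $\Qt$ satisfy (A1) and (A2), with profiles $D$ and $\Dt$, and let
\[
s^*(\Q,\Qt)=\inf\{s>0:\ sD\succeq\Dt\}.
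\]
\begin{itemize}
\item If $s^*(\Q,\Qt)<1$, then $\Def(\Q,\Qt)\to0$.
\item If $s^*(\Q,\Qt)>1$, then $\Def(\Q,\Qt)\to1$.
\end{itemize}
\end{Theorem}

\begin{Remark}
Erasing each weight with probability $\epsilon$ multiplies the profile by $1-\epsilon$. Two models with the same profile can therefore be converted into each other up to an arbitrarily small erasure rate. For example, the weights $\mathcal N(m_{ij}\sqrt\theta,1)$ and ${\rm Exp}(1+m_{ij}\sqrt\theta)$ both give
$D(\alpha)=\frac12\sum_j\rho_j\big[\sum_k\alpha_km_{kj}^2-(\sum_k\alpha_km_{kj})^2\big]$.
\end{Remark}

\begin{Remark}
Exact recovery is the extreme case of the order $\succeq$. Let $c=\min_{i\ne j}\max_{t\in[0,1]}D(t\ev_i+(1-t)\ev_j)$ be the Chernoff--Hellinger divergence. A point of $\Reg(D)$ has at most one coordinate below $c$, which gives $s^*\le1/c$ for every target. The substance of Theorem~\ref{thm:main} lies in the range $c<1$, where the conversion must succeed although the labels cannot be recovered. We do not decide the case $s^*=1$, and we make no claim about running time.
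\end{Remark}

Call a model \emph{symmetric} if $K=2$, $\rho=(\frac12,\frac12)$ and $Q_{11}=Q_{22}$. Put $d(t)=D(t,1-t)$, so that $c=d(\frac12)$. Let $\Gau_g$ be the symmetric model with weights $\mathcal N(\pm\sqrt{2g\theta},1)$. It has $d(t)=4gt(1-t)$ and divergence $g$. For a symmetric model define $c^+=1$ if $c\ge1$, and otherwise
\[
c^+=\frac14\Big(1+\sgn(1-t^*)\sqrt{1+d'(t^*)}\Big)^2,\qquad\text{where } t^*>\tfrac12 \text{ solves } d(t^*)-t^*d'(t^*)=1 .
\]

\begin{Theorem}\label{thm:gauss}
For a symmetric model satisfying (A1) and (A2), and every $g>0$,
\[
s^*(\Q,\Gau_g)=\frac{g\wedge1}{c},\qquad s^*(\Gau_g,\Q)=\frac{c^+}{g}.
\]
If $c<1$, then $c\le c^+<1$, and $c^+=c$ if and only if $d(t)=4ct(1-t)$ for all $t$.
\end{Theorem}

Conversion to Gaussian weights needs no regularity at all.

\begin{Corollary}\label{cor}
Consider two equal communities with arbitrary weight distributions $Q_{11}=Q_{22}=P$ and $Q_{12}=Q$, and suppose that $\theta^{-1}\big(1-\int\sqrt{dP\,dQ}\big)\to c\in(0,\infty)$. Then $\Def(\Q,\Gau_g)\to0$ for every $g<c$.
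\end{Corollary}

\section{Proofs}

We begin with facts about profiles. Let $\Phi_\alpha(\lambda)=\sum_k\alpha_ke^{\lambda_k}-e^{\langle\alpha,\lambda\rangle}$. For probability densities $q_k$ we have $1-\int\prod_kq_k^{\alpha_k}=\int\Phi_\alpha(\log q)$. The function $\Phi_\alpha$ and its derivatives in $\alpha$ along $\Hyp$ are $O(|\lambda|^2e^{C|\lambda|})$, and its gradient in $\lambda$ is $O(|\lambda|e^{C|\lambda|})$. By (A1), the functions under the limit in~\eqref{eq:profile} are concave with locally bounded second derivatives. Hence $D$ is concave and differentiable, and $D(\ev_k)=0$.

It follows that $\Reg(D)\subset\mathbb R_+^K$, that $\Reg(D)$ is stable under adding $a\one$ for $a\ge0$, and that $\Reg(sD)=s\Reg(D)$. The sets $\{x\in\Reg(D):x_k\le C\}$ are compact (take $\alpha=2\ev_k-\ev_j$). Exactly one point $\bar x^k\in\Reg(D)$ has $\bar x^k_k=0$; it represents the tangent plane of $D$ at $\ev_k$. It satisfies $\bar x^k_j\ge2c_0$ for $j\ne k$. The corresponding points of $\Reg(\Dt)$ are $\bar y^k$.

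For $a\ge1$,
\begin{equation}\label{eq:mono}
D\succeq\Dt\quad\Longrightarrow\quad aD\succeq\Dt\ \text{ and }\ aD\succeq a\Dt .
\end{equation}
For the first relation, (C) is immediate, and in (P) we replace $x$ by $x+(a-1)\bar x^k\in a\Reg(D)$. The second follows from $a(y\wedge\one)\ge(ay)\wedge\one$. Write $D\succ\Dt$ if $sD\succeq\Dt$ for some $s<1$. Since $D\succeq D$, we have $D\succ sD$ for $s<1$.

An \emph{experiment of type $D$} is a sequence of $K$-tuples $(P_k)$ of mutually absolutely continuous laws with
\[
\int\prod_k(dP_k)^{\alpha_k}=n^{-D(\alpha)+o(1)}\qquad\text{for all }\alpha\in\Hyp .
\]
Types add under products. In the \emph{genie model} $\Gen_s(\Q)$, each node $v$ independently receives $\lfloor s\rho_jn\rfloor$ samples of $Q_{\sigma_vj}$ for each $j$. The experiment at one node has type $sD$. By the gradient bound on $\Phi_\alpha$ and (A1), it still has type $sD$ if the sample sizes change by $o(n)$ and the $q_{kj}$ are replaced by probability densities $\hat q_{kj}$ with
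\begin{equation}\label{eq:stable}
|\log\hat q_{kj}|\le C(\Delta+\theta),\qquad|\log(\hat q_{kj}/q_{kj})|\le o(1)\Delta e^{C\Delta}+C\theta .
\end{equation}
A statement proved for every experiment of a given type holds uniformly over any family that converges to that type uniformly, as one sees by choosing a worst member for each $n$.

For an event, or a test with values in $[0,1]$, define its \emph{exponent vector} by $\ell_k(X)=-\log P_k(X)/\log n$.

\begin{Lemma}\label{lem:cells}
Let $(P_k)$ have type $D$ and let $\gamma>0$ be small. For large $n$ there is a bounded number of disjoint events, called cells, such that:
\begin{itemize}
\item[(a)] Their union has probability $1-O(n^{-2})$ under every $P_k$.
\item[(b)] For each cell $X$, the vector $\ell(X)$ is within $\gamma$ of $\Reg(D)$, and $P_j(\cdot|X)\le n^\gamma P_k(\cdot|X)$ for all $j,k$.
\item[(c)] If $x\in\Reg(D)$ and $\min_kx_k\le\frac32$, then $|\ell(X)+a\one-x|\le\gamma$ for some cell $X$ and some $a\ge0$.
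\end{itemize}
The cells depend on the sample only through its likelihood ratios.
\end{Lemma}
\begin{proof}
Let $L_k=\log(dP_1/dP_k)/\log n$. Then $\int n^{-\langle\alpha,L\rangle}dP_1=n^{-D(\alpha)+o(1)}$ with $D$ finite and differentiable. By the G\"artner--Ellis theorem~\cite[Thm.~2.3.6]{dz}, $L$ satisfies a large deviation principle under $P_1$ with speed $\log n$ and rate $I(l)=\sup_\alpha[D(\alpha)-\langle\alpha,l\rangle]$. Note that $x\in\Reg(D)$ exactly when $x_1\ge I(x-x_1\one)$.

Partition the range of $L$ into cubes of side $\gamma/10$. The cells are those preimages $X$ with $\min_k\ell_k(X)\le2$. By Markov's inequality, $L$ lies in a fixed box with probability $1-n^{-3}$ under every $P_k$. This bounds the number of cells and gives (a). The vector $\ell(X)-\ell_1(X)\one$ lies in the closed cube of $X$, so (b) follows from the large deviation upper bound.

For (c), apply the lower bound to the open ball of radius $\gamma/10$ around $x-x_1\one$. It meets boundedly many cubes, so one of them has $\ell_1(X)\le x_1+\gamma/10$. Take $a=(x_1-\ell_1(X))^+$. A finite $\gamma/10$-net of the compact set of admissible $x$ makes this uniform.
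\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:node} and~\ref{lem:converse} compare experiments with independent nodes. Lemmas~\ref{lem:shuffle} and~\ref{lem:decouple} control the dependence between rows of a graph. Lemmas~\ref{lem:down} and~\ref{lem:up} pass between graphs and independent nodes.

The first lemma converts the data of one node with error $o(1/n)$. Its second conclusion says that, given the label, the output is nearly independent of the input. This will allow each edge to serve both of its endpoints.

\begin{Lemma}\label{lem:node}
Let $D\succ\Dt$. There is $\delta\in(0,1)$, depending only on $D$ and $\Dt$, with the following property. Let $(P_k)$ have type $D$ and $(R_k)$ type $\Dt$. For large $n$ there are a kernel $\varphi$ into a finite set $\Zs$, with output laws $W_k=\varphi P_k$, subsets $\Zs_k\subset\Zs$, and measures $M_z$ with $|M_z|\le1$, such that for every $k$
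\begin{gather}
\sum_{z\in\Zs_k}W_k(z)M_z\le R_k,\qquad\sum_{z\in\Zs_k}W_k(z)|M_z|\ge1-n^{-1-\delta},\label{eq:node1}\\
\sum_{z\in\Zs_k}W_k(z)\int\Big(\frac{dM_z}{dR_k}\Big)^2dR_k\le1+n^{-\delta}.\label{eq:node2}
\end{gather}
Both $\varphi$ and $dM_z/dR_k$ are functions of the likelihood ratios of the respective experiment.
\end{Lemma}
\begin{proof}
\emph{Step 1: slack.} Fix $s<1$ with $sD\succeq\Dt$. Choose $\eta\in(0,\frac1{10})$ with $s(1+2\eta)<1$ and $8\eta\le(1-s)\bar x^k_j$ for all $j\ne k$. We claim:
\begin{itemize}
\item[(C$'$)] For $x\in\Reg(D)$ there is $y\in\Reg(\Dt)$ with $y_k\le sx_k$ whenever $x_k\le1+2\eta$.
\item[(P$'$)] For $y\in\Reg(\Dt)$ with $y_k\le1+2\eta$ there is $x\in\Reg(D)$ with $x_k=(1-2\eta)y_k$ and $x_j\ge(y_j\wedge1)+6\eta$ for $j\ne k$.
\end{itemize}
The first is (C) applied to $sx$. For the second, apply (P) to $(1-2\eta)y+2\eta\bar y^k$, and add $(1-s)\bar x^k$ to the resulting point of $s\Reg(D)$. Taking $y=\bar y^k$ in (P$'$) gives
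\begin{equation}\label{eq:typ}
\bar x^k_j\ge(\bar y^k_j\wedge1)+6\eta\qquad(j\ne k).
\end{equation}
By compactness there is $\beta\in(0,\eta)$ such that $x\in\Reg(D)$ and $x_k\le2\beta$ imply $|x-\bar x^k|\le\eta$, and likewise in $\Reg(\Dt)$. Put $\delta=\beta\min(\eta,1-s)/8$. Apply Lemma~\ref{lem:cells} to both experiments with $\gamma=\delta/10$. For a target cell $Y$ let $J(Y)=\{k:\ell_k(Y)\le1+\eta\}$. Let $R_k^\flat$ be the restriction of $R_k$ to the cells with $k\in J(Y)$. Its mass is $1-O(n^{-1-\eta})$.

\emph{Step 2: the symbols.} Consider a pair $(Y,k)$ with $k\in J(Y)$ and $\ell_k(Y)\ge\beta$. Apply (P$'$) to a point within $\gamma$ of $\ell(Y)$, obtaining $x$. By Lemma~\ref{lem:cells}(c), some test $n^{-a}1_X$ has exponent vector within $\gamma$ of $x$. Divide these tests by a constant so that their sum is at most $\frac12$. The kernel $\varphi$ outputs the symbol $z(Y,k)$ with the probability given by the test of $(Y,k)$.

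With the remaining probability, $\varphi$ reports where the sample lies. If it lies in a cell $X$ with $\ell_k(X)<\beta$, the output is the \emph{typical} symbol $k$. This $k$ is unique, because $|\ell(X)-\bar x^k|\le\eta+\gamma$. Each other cell, and the complement of all cells, has a symbol of its own. All symbols that are not typical are called \emph{rare}. For $\ell_k(Y)<\beta$, let $z(Y,k)$ be the typical symbol $k$.

Set $\Zs_k=\{z:\ell_k(z)\le1+\eta\}$ and $w_k(z)=W_k(z)1\{z\in\Zs_k\}$, so that $\sum_zw_k(z)=1-O(n^{-1-\eta})$. Put $M_z=0$ for symbols that belong to no $\Zs_k$, and ignore them from now on. Every remaining rare symbol has $\ell(z)$ within $2\gamma$ of $\Reg(D)$ and $\ell(z)\ge\frac\beta2\one$. On the typical symbols, the matrix $(w_j(k))$ tends to the identity.

Let $z=z(Y,k)$. By (P$'$) if $z$ is rare, and by~\eqref{eq:typ} if it is typical, $\ell_j(z)\ge(\ell_j(Y)\wedge1)+3\eta$ for $j\ne k$. Moreover $\ell_k(z)\le\ell_k(Y)-\eta\beta$ if $z$ is rare, and $\ell_k(z)=o(1)$ if it is typical. Therefore $z\in\Zs_k$, and
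\begin{equation}\label{eq:dom}
w_j(z)=0\ \text{ for } j\notin J(Y),\qquad
\frac{w_j(z)}{R_j(Y)}\le n^{-\eta}\frac{w_k(z)}{R_k(Y)}\ \text{ for } j\in J(Y)\setminus\{k\}.
\end{equation}

\emph{Step 3: covering.} For a rare symbol $z$, (C$'$) and Lemma~\ref{lem:cells}(c) give a target cell $Y$ such that $\ell_k(Y)\le s\ell_k(z)+3\gamma\le\ell_k(z)-3\delta$ whenever $z\in\Zs_k$. The probability measure $\Gamma_z=R_1(\cdot|Y)$ then satisfies
\begin{equation}\label{eq:cover}
w_k(z)\Gamma_z\le n^{-2\delta}R_k^\flat\qquad\text{for all }k.
\end{equation}

\emph{Step 4: packing.} Take a number $a_z\in[0,1]$ for each rare $z$. By~\eqref{eq:cover}, the measure
\[
U_j=R_j^\flat-\sum_{z\ \rm rare}(1-a_z)w_j(z)\Gamma_z
\]
lies between $R_j^\flat/2$ and $R_j^\flat$. On each target cell $Y$ we solve for measures $\nu_{Y,k}$ in
\[
\sum_{k\in J(Y)}w_j(z(Y,k))\,\nu_{Y,k}=U_j|_Y\qquad(j\in[K]).
\]
For $j\notin J(Y)$ both sides vanish. Divide the other equations by $R_j(Y)$ and use the unknowns $w_k(z(Y,k))\nu_{Y,k}/R_k(Y)$. By~\eqref{eq:dom}, the matrix has unit diagonal and other entries in $[0,n^{-\eta}]$. The right sides are measures within a factor $2n^\gamma$ of each other. The Neumann series shows that the solution is nonnegative. Consequently
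\begin{equation}\label{eq:pack}
w_k(z(Y,k))\,\nu_{Y,k}\le R_k|_Y .
\end{equation}
Let $\nu_z$ be the sum of the $\nu_{Y,k}$ with $z(Y,k)=z$. For rare $z$, \eqref{eq:pack} gives $|\nu_z|\le n^{-\eta\beta}$. Thus $(a_z)\mapsto(|\nu_z|)$ is an affine map of a cube into itself, and it has a fixed point.

At this point put $M_z=\nu_z+(1-a_z)\Gamma_z$ for rare $z$, and $M_k=\nu_k$ for typical $k$. Then $\sum_zw_j(z)M_z=R_j^\flat$ for all $j$, and $|M_z|=1$ for rare $z$. Comparing total masses gives $\sum_kw_j(k)(|M_k|-1)=O(n^{-1-\eta})$, so $|M_k|=1+O(n^{-1-\eta})$. Dividing all $M_z$ by $\max(1,\max_k|M_k|)$ proves~\eqref{eq:node1}.

\emph{Step 5: second moment.} If $w\mu\le aR_k$, then $w\int(d\mu/dR_k)^2dR_k\le a|\mu|$. So the typical symbol $k$ contributes at most $1$ to~\eqref{eq:node2}. For a typical $j\ne k$, \eqref{eq:dom}, \eqref{eq:pack} and Lemma~\ref{lem:cells}(b) give $w_k(j)M_j\le n^{\gamma-\eta}R_k$. A rare symbol contributes at most $2|\nu_z|+2n^{-2\delta}$, by~\eqref{eq:cover} and $w_k(z)\nu_z\le R_k$. The total is at most $1+O(n^{-2\delta})$.
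\end{proof}

\begin{Lemma}\label{lem:converse}
Let $(P_k)$ have type $D$ and $(R_k)$ type $\Dt$. If $D\succeq\Dt$ fails, then the deficiency of $\bigotimes_vP_{\sigma_v}$ with respect to $\bigotimes_vR_{\sigma_v}$ tends to $1$.
\end{Lemma}
\begin{proof}
Ignore the first $K$ nodes and draw the other labels independently from $\rho$. Then $\sigma\in\Sigma_n$ w.h.p. We give an event about the labels and the target data that holds w.h.p.\ for genuine data and fails w.h.p.\ for the output of any kernel. Given the source data and that output, the labels are independent. Hence a count of nodes with a given label concentrates around its conditional mean whenever that mean diverges.

\emph{Suppose (C) fails at $x$.} Then $J=\{k:x_k<1\}$ is nonempty. By compactness there is $\eta>0$, with $\eta<1-x_k$ for $k\in J$, such that $\max_{k\in J}(y_k-x_k)\ge\eta$ on $\Reg(\Dt)$. Use cells with $\gamma=\eta/10$. Give each target cell $Y$ a mark $k\in J$ with $\ell_k(Y)\ge x_k+\eta-\gamma$. Give the complement of the cells any mark in $J$. Each node inherits the mark of its target sample. For genuine data, Markov's inequality shows that w.h.p., for every $k\in J$, at most $n^{1-x_k-\eta/2}$ nodes have both label $k$ and mark $k$.

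Take a source cell $X$ with $\ell(X)\le x+\gamma\one$, and put $\mu=\min_k\ell_k(X)<1$. W.h.p.\ $\Omega(n^{1-\mu})$ nodes have their source sample in $X$. Each of them has label $k$ with conditional probability $\Omega(n^{\mu-x_k-2\gamma})$. Whatever the output is, some mark $k\in J$ goes to at least a fraction $1/K$ of them. So w.h.p.\ $\Omega(n^{1-x_k-2\gamma})$ nodes have both label and mark $k$, and the event fails.

\emph{Suppose (P) fails at $(y,k)$.} Put $\hat y=y\wedge\one$. No $x\in\Reg(D)$ satisfies both $x_k\le y_k$ and $x_j-x_k\ge\hat y_j-y_k$ for all $j$, since $x+(y_k-x_k)\one$ would satisfy (P). By compactness there is $\eta\in(0,1-y_k)$ such that each $x\in\Reg(D)$ has
\begin{equation}\label{eq:alt}
x_k\ge y_k+\eta\qquad\text{or}\qquad x_j-x_k\le\hat y_j-y_k-\eta\ \text{ for some }j.
\end{equation}
Again let $\gamma=\eta/10$. Flag the nodes at random, using a target test whose exponent vector is within $\gamma$ of $y$. Let $S_j$ count the flagged nodes of label $j$. For genuine data, w.h.p.
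\[
S_k\ge n^{1-y_k-2\gamma}\qquad\text{and}\qquad S_j\le n^{1-\hat y_j+2\gamma}\ \text{ for all }j.
\]
For converted data, let $m_j$ be the mean of $S_j$ given the source data, the output and the flags. Applying~\eqref{eq:alt} and Lemma~\ref{lem:cells}(b) to each source cell gives
\[
m_k\le B+C\sum_jn^{\hat y_j-y_k-\eta+3\gamma}m_j,\qquad\E B=O(n^{1-y_k-\eta+\gamma}).
\]
Here $B$ accounts for the first alternative and for samples outside the cells. If some $m_j>n^{1-\hat y_j+3\gamma}$, the bound on $S_j$ fails w.h.p. Otherwise $m_k\le B+Cn^{1-y_k-4\gamma}$, and the lower bound on $S_k$ fails w.h.p.\ by Markov's inequality.
\end{proof}

Next we compare a shuffled sample of fixed composition with an i.i.d.\ sample. Comparisons of this kind are studied in general in~\cite{hn}. Under (A1) a direct argument suffices.

\begin{Lemma}\label{lem:shuffle}
Let $F_1,\dots,F_K$ be probability densities with $|\log F_j|\le C(\Delta+\theta)$, and let $\bar F=\sum_j\pi_jF_j$ be a mixture. Take $m\le n$ independent samples in uniformly random order, exactly $m\hat\pi_j$ of them from $F_j$, where $|\hat\pi-\pi|\le\epsilon$. Their density $\omega$ with respect to $\bar F^{\otimes m}$ satisfies, for each integer $r\ge2$,
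\[
\int\omega^r\,d\bar F^{\otimes m}\le\exp\big(C_r(\epsilon^2\log n+n\theta^2)\big).
\]
\end{Lemma}
\begin{proof}
Let $\xi_j=F_j/\bar F-1$. It has mean zero under $\bar F$, and $|\xi_j|\le C(\Delta+\theta)e^{C\Delta}$. By (A1),
$\psi(j_1,\dots,j_r):=\int\prod_i(1+\xi_{j_i})\,d\bar F-1=O(\theta)$.
Let $j_1(\cdot),\dots,j_r(\cdot)$ be independent uniform arrangements of the $m$ indices, and put $V=\sum_u\psi(j_1(u),\dots,j_r(u))$. Then
\[
\int\omega^r\,d\bar F^{\otimes m}=\E\prod_u\big(1+\psi(j_1(u),\dots,j_r(u))\big)\le\E e^V .
\]
With $\hat\xi=\sum_j(\hat\pi_j-\pi_j)\xi_j$ we have $\E V=m[\int(1+\hat\xi)^rd\bar F-1]\le Cn\epsilon^2\theta$. A transposition in one arrangement changes $V$ by $O(\theta)$. Exposing the $rm$ positions one at a time therefore gives martingale differences of size $O(\theta)$. Hoeffding's lemma yields $\E e^{V-\E V}\le e^{Cn\theta^2}$.
\end{proof}

For the next lemma, the nodes are partitioned into \emph{classes}, and the classes are merged into \emph{blocks}. The weights $A_{uv}$ are independent, with laws that depend only on the classes of $u$ and $v$. Let $A_v=(A_{uv})_{u\ne v}$ be the row of $v$. A function or law of a row is \emph{invariant} if it is unchanged by permutations within blocks.

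\begin{Lemma}\label{lem:decouple}
Fix $\delta\in(0,1)$, and suppose that every class has at least $m=n^{1-\delta/2}$ nodes. For each $v$ let $\nu_v$ be a probability measure, $R_v$ an invariant law of a row, and $g_v(z,A_v)\ge0$ a function that is invariant in $A_v$. Let $\omega_v$ be the density, with respect to $R_v$, of $A_v$ shuffled within blocks. Suppose that, uniformly in $v$, $\int\omega_v^r\,dR_v\le1+n^{-1+o(1)}$ for each integer $r\ge2$, and
\begin{equation}\label{eq:weak}
\int g_v\,d\nu_v\le1,\quad\int g_v\,dR_v\le1,\quad\iint g_v\,d\nu_vdR_v\ge1-n^{-1-\delta},\quad\iint g_v^2\,d\nu_vdR_v\le1+n^{-\delta}.
\end{equation}
Then the measure $\E\bigotimes_v\big(g_v(\cdot,A_v)\nu_v\big)$ is within $o(1)$ of $\bigotimes_v\nu_v$ in total variation norm.
\end{Lemma}
\begin{proof}
Let $g_v^\circ=g_v1\{\omega_v\le n^{\delta/4}\}$ and $h_v=g_v^\circ-\int g_v^\circ d\nu_v$. Taking $r$ large shows that $\{\omega_v>n^{\delta/4}\}$ has probability at most $n^{-3}$, both under $R_v$ and for the actual row. Hence $\E[1-\int g_v^\circ d\nu_v]\le n^{-1-3\delta/4}+n^{-3}$. Both $g_v$ and the probability density $1+h_v$ dominate $g_v^\circ$. By a union bound, we may replace every $g_v$ by $1+h_v$.

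Write $\|\cdot\|$ for the norm of $L^2(\nu_v)$. The function $h_v$ is the projection of $g_v^\circ-1$ orthogonal to the constants, so~\eqref{eq:weak} gives
\[
\int\|h_v\|^2dR_v\le Cn^{-\delta},\qquad\Big\|\int h_v\,dR_v\Big\|^2\le Cn^{-1-\delta}.
\]
The second bound uses $0\le1-\int g_v^\circ dR_v\le1$. Since $h_v$ is invariant, its moments for the actual row are computed under $\omega_vR_v$. Now $h_v$ vanishes where $\omega_v>n^{\delta/4}$, and $\int(\omega_v-1)^2dR_v\le n^{-1+o(1)}$. With the Cauchy--Schwarz inequality, these facts give
\[
\|\E h_v\|^2\le a:=n^{-1-\delta/2},\qquad\E\|h_v\|^2\le b:=Cn^{-3\delta/4}.
\]

The output density is $\E\prod_v(1+h_v)=\sum_SH_S$, where $H_S=\E\prod_{v\in S}h_v(z_v,A_v)$. The $H_S$ are orthogonal in $L^2(\bigotimes\nu_v)$. Let $h_v^S$ be the conditional mean of $h_v$ given the edges inside $S$. Given those edges, the rows indexed by $S$ are independent, so $H_S=\E\prod_{v\in S}h_v^S$. Finner's inequality~\cite{finner} states that $\E\prod|f_v|\le\prod(\E f_v^2)^{1/2}$ for functions of independent variables, if each variable enters at most two of the functions. Applying it for fixed $(z_v)$ and then integrating gives
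\[
\|H_S\|^2\le\prod_{v\in S}\E\|h_v^S\|^2 .
\]
Let $h_v=\sum_Th_{v,T}$ be the orthogonal (Hoeffding) decomposition over sets $T$ of entries of the row~\cite{es}. Then $\E\|h_v^S\|^2=\sum_{T\subset S\setminus v}\E\|h_{v,T}\|^2$. This sum is unchanged if $S\setminus v$ is moved by a uniformly random permutation that preserves the classes and fixes $v$. The moved set contains a given nonempty $T$ with probability at most $|S|/m$. Thus $\E\|h_v^S\|^2\le a+b|S|/m$. The $\chi^2$ divergence of the output from $\bigotimes\nu_v$ is therefore at most
\[
\sum_{s\ge1}\binom ns\Big(a+\frac{bs}m\Big)^s\le\sum_{s\ge1}\Big(ena+\frac{enb}m\Big)^s=O(n^{-\delta/4}).\qedhere
\]
\end{proof}

The next proof starts, as in~\cite{as}, with a rough labeling computed from a small part of the graph. Here we also need to know the numbers of errors in that labeling almost to within $\sqrt n$.

\begin{Lemma}\label{lem:down}
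For every $s\in(0,1)$, $\Def(\Q,\Gen_s(\Q))\to0$.
\end{Lemma}
\begin{proof}
Let $m=\lceil2/c_0\rceil+1$, and choose a prime $G$ with $s_1:=1-(2m+1)/G>s$. Assign the nodes independently and uniformly to groups $V_g$, $g\in\mathbb Z_G$. W.h.p.\ each group has $\rho_jn/G+O(\sqrt n\log n)$ nodes of label $j$.

\emph{Step 1: a first labeling.} On a node set with $\Omega(n)$ nodes of each label, maximum likelihood over all labelings makes $o(n)$ errors w.h.p., up to a permutation. To see this, let $\sigma'$ differ from each relabeling of $\sigma$ at $\epsilon n$ nodes or more. Then some $\sigma'$-label $a$ is shared by $\Omega(n)$ nodes from each of two communities $i\ne i'$. By (A2), for some $j$ the squared Hellinger distance between $Q_{ij}$ and $Q_{i'j}$ is $\Omega(\theta)$. Let $b$ be the most frequent $\sigma'$-label in community $j$. One of $Q_{ij},Q_{i'j}$ is at squared distance $\Omega(\theta)$ from $Q_{ab}$, and this affects $\Omega(n^2)$ edges. By the Bhattacharyya bound, $\sigma'$ is at least as likely as $\sigma$ with probability $e^{-\Omega(n\log n)}$. There are at most $K^n$ candidates $\sigma'$.

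Apply this to the edges inside $V_0$, and let $\tau^0$ be the result after the permutation that best matches $\sigma$. We analyze the procedure started from $\tau^0$, which depends on no other edge. The kernel can find this permutation w.h.p., as follows. It runs maximum likelihood on the whole graph, with ties broken at random. By exchangeability within communities, the nodes $1,\dots,K$ are w.h.p.\ not among the errors, so they name the communities correctly. The kernel then matches the labeling of $V_0$ to this one.

\emph{Step 2: predictable error counts.} Let $g_0=0,g_1,\dots,g_{mG}$ be the walk on $\mathbb Z_G$ that takes $G$ steps of length $1$, then $G$ steps of length $2$, and so on up to length $m$. It uses no pair of groups twice, and its last $G$ steps visit every group. We construct labels $\tau^t$ on $V_{g_t}$ and a stochastic matrix $N^t=I+o(1)$, known to the kernel, such that w.h.p.
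\begin{equation}\label{eq:counts}
\big|\#\{v\in V_{g_t}:\sigma_v=j,\ \tau^t_v=b\}-\rho_jN^t(b|j)\,n/G\big|\le\epsilon_tn\qquad\text{for all }j,b .
\end{equation}
Start with $N^0=I$ and $\epsilon_0=o(1)$. Given $\tau^t$, let $\pi(j|b)\propto\rho_jN^t(b|j)$. In the \emph{reference experiment}, a node of label $k$ has independent edges to the nodes $u\in V_{g_t}$, with laws $\sum_j\pi(j|\tau^t_u)Q_{kj}$. By~\eqref{eq:stable} it has type $D/G$.

For $v\in V_{g_{t+1}}$, let $\tau_v^{t+1}$ be the maximum likelihood decision of this experiment, applied to the actual edges from $v$ to $V_{g_t}$. Let $N^{t+1}(b|k)$ be the reference probability of decision $b$ under label $k$. For $b\ne k$ it is at most $n^{-c_0/G+o(1)}$. By Cauchy--Schwarz and Lemma~\ref{lem:shuffle}, applied to each set $\{\tau^t=b'\}$, the actual probability differs from it by at most $n^{-c_0/(2G)+o(1)}(\epsilon_t+n^{-1/2})$. The decisions use fresh edges and are independent given the past. So~\eqref{eq:counts} holds at time $t+1$ with
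\[
\epsilon_{t+1}=n^{-c_0/(3G)}\epsilon_t+Cn^{-1/2}\log n .
\]
After $(m-1)G$ steps, $\epsilon_t=O(n^{-1/2}\log n)$. The last $G$ steps thus label all nodes with this precision.

\emph{Step 3: conversion.} Let $\delta$ be given by Lemma~\ref{lem:node} for $s_1D\succ sD$. Independently change each label to each other value with probability $n^{-\delta/4}$. Call the result $\tau$, and update the predicted counts accordingly. Their precision is still $O(\sqrt n\log n)$. Let the blocks be the level sets of $(\text{group},\tau)$, and the classes those of $(\text{group},\tau,\sigma)$. W.h.p.\ every class has at least $n^{1-\delta/2}$ nodes.

Condition on everything used so far. Delete the edges between groups whose difference lies in $\{0,\pm1,\dots,\pm m\}$. The remaining edges are fresh. For the remaining row of $v$, form the reference experiment $(P_k)$ as in Step~2, taking the product over the groups. It has type $s_1D$. Apply Lemma~\ref{lem:node} with this source, and with the one-node experiment $(R_k)$ of $\Gen_s(\Q)$ as target. At node $v$, draw $z\sim\varphi(\cdot|A_v)$ and output a sample from $M_z$, completed arbitrarily to a probability measure.

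For $k=\sigma_v$, the conditional law of the output dominates $g_v(\cdot,A_v)R_k$, where
\[
g_v(\cdot,A_v)=\sum_{z\in\Zs_k}\varphi(z|A_v)\,\frac{dM_z}{dR_k}.
\]
Use Lemma~\ref{lem:decouple} with $\nu_v=R_k$ and with $P_k$ as the law of the row. Conditions~\eqref{eq:weak} follow from~\eqref{eq:node1}, \eqref{eq:node2} and Jensen's inequality. The condition on $\omega_v$ follows from Lemma~\ref{lem:shuffle} in each block, with $\epsilon=O(n^{-1/2}\log n)$. So the outputs are within $o(1)$ of $\bigotimes_vR_{\sigma_v}$, uniformly in $\sigma$.
\end{proof}

\begin{Lemma}\label{lem:up}
If $sD\succ\Dt$, then $\Def(\Gen_s(\Q),\Qt)\to0$.
\end{Lemma}
\begin{proof}
Choose $\epsilon>0$ with $(s-\epsilon)D\succ\Dt$, and let $\delta$ be given by Lemma~\ref{lem:node} for this pair. Split the samples of each node into two experiments, of types $\epsilon D$ and $(s-\epsilon)D$. Maximum likelihood on the first has a confusion matrix $N_0=I+O(n^{-\epsilon c_0/2})$. Let $N$ be the stochastic matrix whose off-diagonal entries all equal $p=n^{-\min(\delta,\epsilon c_0)/4}$. Then $N_0^{-1}N$ is stochastic. So the kernel can produce independent labels $\tau_v\sim N(\cdot|\sigma_v)$ without using the second experiment.

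In the rest of the proof, $q_{ij}$, $\Delta$ and integrals refer to the target. By (A1) there is $\eta_n\to0$ such that $\{\Delta>\eta_n\log n\}$ has probability at most $n^{-3}$ under every $q_{ij}$. Conditioning each weight on the complement changes the law of the graph by $O(1/n)$. It preserves (A1) and, by Cauchy--Schwarz, the profile. We may thus assume that $\Delta=o(\log n)$ uniformly.

\emph{Step 1: a factorization.} We find positive functions $f_{iab}$ of the weight such that
\begin{equation}\label{eq:factor}
\sum_bN(b|j)\,f_{iab}f_{jba}=q_{ij}\qquad\text{for all }i,a,j.
\end{equation}
Fix the value of the weight. On the space of real arrays $\phi$ with $\phi_{iij}=\phi_{jji}$, define
\[
\Psi_{iaj}(\phi)=\log\sum_bN(b|j)e^{\phi_{iab}+\phi_{jba}}\quad(a\ne i),\qquad
\Psi_{iij}(\phi)=\log\sum_{a,b}N(a|i)N(b|j)e^{\phi_{iab}+\phi_{jba}}.
\]
The map $\Psi$ preserves this space. It suffices to solve $\Psi(\phi)=\lambda$, where $\lambda_{iaj}=\log q_{ij}$, and to put $f=e^\phi$. The case $a=i$ of~\eqref{eq:factor} then follows by subtraction.

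For $p=0$, the map is $\Psi^0_{iaj}(\phi)=\phi_{iaj}+\phi_{jja}$. It is linear and invertible, and the solution is $\phi^0_{iab}=\log q_{ib}-\frac12\log q_{ab}$. The difference $\Psi-\Psi^0$ vanishes at $0$ and has derivative $O(pe^{C|\phi|})$. Since $pe^{C\Delta}\to0$ uniformly, the map $\phi\mapsto\phi^0-(\Psi^0)^{-1}(\Psi-\Psi^0)(\phi)$ is a contraction of the ball $|\phi|\le2\Delta$. Its fixed point is measurable in the weight and satisfies
\begin{equation}\label{eq:phi}
|\phi|\le2\Delta,\qquad|\phi-\phi^0|\le Cp\Delta e^{C\Delta}.
\end{equation}
The second derivatives of $\Psi$ are bounded, so $\phi=\nabla\Psi(0)^{-1}\lambda+O(\Delta^2)$. Also $\int\lambda=O(\theta)$, by $\int e^{\lambda_{iaj}}=1$ and (A1). Hence
\[
\zeta_{ia,jb}:=\int f_{iab}f_{jba}=1+O(\theta).
\]
Define probability densities $F_{ia,jb}=f_{iab}f_{jba}/\zeta_{ia,jb}$. Let $\boldsymbol F_{\sigma,\tau}$ be the law of the graph with independent weights $A_{uv}\sim F_{\sigma_u\tau_u,\sigma_v\tau_v}$.

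\emph{Step 2: $\E_\tau\boldsymbol F_{\sigma,\tau}$ is within $o(1)$ of $\Qt_\sigma$.} Suppressing indices, put $F^*=F+(\zeta-1)(F-q_{ij})$. This is a probability density, since $q_{ij}/F=n^{o(1)}$. Its $\chi^2$ divergence from $F$ is $O(\theta^3)=o(n^{-2})$, so we may replace $F$ by $F^*$ on all edges. We have $F^*-q_{ij}=f_{iab}f_{jba}-\zeta_{ia,jb}q_{ij}$. By~\eqref{eq:factor}, this has mean zero in $b\sim N(\cdot|j)$, and by symmetry also in $a\sim N(\cdot|i)$.

Let $\mathcal T$ be the set of $\tau$ that differ from $\sigma$ at no more than $2Kpn$ nodes. It has probability $1-o(1)$. Let $\Lambda=\E_\tau[1_{\mathcal T}\prod_{u<v}F^*/q]$. Under $\Qt_\sigma$, its mean is $1-o(1)$. With an independent copy $\tau'$, its second moment is at most
\[
\E_{\tau,\tau'}\Big[1_{\mathcal T\times\mathcal T}\exp\sum_{u<v}\psi_{uv}\Big],\qquad
\psi_{uv}=\int\frac{(F^*_{\sigma_u\tau_u,\sigma_v\tau_v}-q_{\sigma_u\sigma_v})(F^*_{\sigma_u\tau'_u,\sigma_v\tau'_v}-q_{\sigma_u\sigma_v})}{q_{\sigma_u\sigma_v}} .
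\]
Here $\psi_{uv}=O(\theta)$, and it has mean zero in each of $\tau_u,\tau_v,\tau'_u,\tau'_v$ separately. It is therefore a bilinear form in $\xi_u$ and $\xi_v$, where
\[
\xi_u=\big((1\{\tau_u=a\}-p)(1\{\tau'_u=a'\}-p)\big)_{a,a'\ne\sigma_u}.
\]
The coefficients are $O(\theta)$ and depend only on $(\sigma_u,\sigma_v)$. Let $S=\max_i|\sum_{u:\sigma_u=i}\xi_u|$. On $\mathcal T\times\mathcal T$ we have $S\le\sum_u|\xi_u|\le Cpn$, and so $\sum_{u<v}\psi_{uv}\le C\theta S^2+C\theta pn$. The $\xi_u$ are independent, centered and bounded, with coordinate variances at most $p^2$. Bernstein's inequality gives $\mathbb P(t<S\le Cpn)\le C'e^{-t^2/(C'pn)}$ for all $t>0$. Since $\theta pn=p\log n\to0$, the second moment is at most $1+o(1)$. Thus $\Lambda\to1$ in $L^2$, which proves the claim.

\emph{Step 3: producing $\boldsymbol F_{\sigma,\tau}$.} Condition on $\tau$. Let the blocks be the level sets of $\tau$, and the classes those of $(\sigma,\tau)$. W.h.p.\ class $(j,b)$ has $\rho_jN(b|j)n+O(\sqrt n\log n)\ge n^{1-\delta/2}$ nodes. Let $\pi(j|b)\propto\rho_jN(b|j)$. For each node $v$, define reference laws $R^v_i$, $i\in[K]$, for its row by the densities
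\begin{equation}\label{eq:ref}
r^v_i(A_v)\ \propto\ \kappa_v(A_v)\prod_{u\ne v}f_{i\tau_v\tau_u}(A_{uv}),\qquad
\kappa_v(A_v)=\prod_{u\ne v}\sum_j\pi(j|\tau_u)f_{j\tau_u\tau_v}(A_{uv}).
\end{equation}
They depend on $\tau$ but not on $\sigma$. Under $R^v_i$ the entries are independent. An entry in block $b$ is a mixture of the $F_{i\tau_v,jb}$ with weights $\pi(j|b)+O(\theta)$. We have $\pi(b|b)=1-O(p)$ and $\phi^0_{iab}+\phi^0_{bba}=\log q_{ib}$. So~\eqref{eq:phi} and~\eqref{eq:stable} show that $(R^v_i)_i$ has type $\Dt$.

Apply Lemma~\ref{lem:node} at each node, with the unused experiment as source and $(R^v_i)_i$ as target. The kernel obtains independent symbols $Z_v\sim W^v_{\sigma_v}$. Let $m^v_z$ be the density of $M^v_z$. The kernel outputs a graph drawn from
\begin{equation}\label{eq:output}
\Pi(A\mid\tau,Z)\ \propto\ \prod_v\frac{m^v_{Z_v}(A_v)}{\kappa_v(A_v)},
\end{equation}
or an arbitrary graph if this density cannot be normalized.

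To analyze the output, put $g_v(z,A_v)=1\{z\in\Zs^v_{\sigma_v}\}\,m^v_z(A_v)/r^v_{\sigma_v}(A_v)$ and consider the measure
\[
\mu(dA,z)=\boldsymbol F_{\sigma,\tau}(dA)\prod_vW^v_{\sigma_v}(z_v)\,g_v(z_v,A_v).
\]
Lemma~\ref{lem:decouple} applies to the graph $\boldsymbol F_{\sigma,\tau}$, with $\nu_v=W^v_{\sigma_v}$ and row law $R^v_{\sigma_v}$. Indeed, \eqref{eq:weak} follows from $|M^v_z|\le1$, \eqref{eq:node1} and~\eqref{eq:node2}, and Lemma~\ref{lem:shuffle} controls $\omega_v$. So the $z$-marginal of $\mu$ is within $o(1)$ of the law of $Z$. In particular $|\mu|=1-o(1)$. The $A$-marginal of $\mu$ is dominated by $\boldsymbol F_{\sigma,\tau}$, and hence is within $o(1)$ of it.

By~\eqref{eq:ref}, the density of $\boldsymbol F_{\sigma,\tau}$ is proportional to $\prod_vr^v_{\sigma_v}(A_v)/\kappa_v(A_v)$. The factors $r^v_{\sigma_v}$ cancel in $\mu$. Thus, for every $z$ of positive mass, the conditional law of $A$ under $\mu$ is exactly~\eqref{eq:output}, whatever $\sigma$ is. The output is therefore within $o(1)$ of $\boldsymbol F_{\sigma,\tau}$. Averaging over $\tau$ and using Step~2 finishes the proof.
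\end{proof}

We now prove the theorem. If $s^*<1$, choose $s\in(s^*,1)$. By~\eqref{eq:mono}, $sD\succ\Dt$. Lemmas~\ref{lem:down} and~\ref{lem:up} give
\[
\Def(\Q,\Qt)\le\Def(\Q,\Gen_s(\Q))+\Def(\Gen_s(\Q),\Qt)\to0 .
\]
If $s^*>1$, choose $\epsilon\in(0,1)$ with $\frac{1+\epsilon}{1-\epsilon}<s^*$. By~\eqref{eq:mono}, the relation $(1+\epsilon)D\succeq(1-\epsilon)\Dt$ fails. Lemma~\ref{lem:converse} and the triangle inequality give
\[
1-o(1)\le\Def(\Gen_{1+\epsilon}(\Q),\Q)+\Def(\Q,\Qt)+\Def(\Qt,\Gen_{1-\epsilon}(\Qt)).
\]
The first term on the right tends to zero by Lemma~\ref{lem:up}, and the last by Lemma~\ref{lem:down}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:gauss}}

Let $V=-d''$ and $L=\log q_{12}$. Before the limit in~\eqref{eq:profile} is taken, this second derivative equals
\[
\theta^{-1}\int\sqrt{q_{12}}\,L^2\cosh\big((t-\tfrac12)L\big).
\]
These functions are power series in $(t-\frac12)^2$ with nonnegative coefficients, and they are locally bounded by (A1). Hence $V$ exists and is also such a series. If $V(\frac12)=0$, then Cauchy--Schwarz and (A1) give $V\equiv0$, contrary to $c>0$. So $V$ is positive, and it is either constant or strictly increasing in $|t-\frac12|$.

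Put $B(t)=\int_0^1wV(tw)\,dw$ and $b(t)=t\sqrt{B(t)}$. Then $b(t)^2=d(t)-td'(t)$ and $b'=V/(2\sqrt B)$, and $b$ is an increasing bijection of $\mathbb R$. The points of $\Reg(D)$ represent the lines lying above $d$, so
\[
\Reg(D)=\big\{(b(1-t)^2,\ b(t)^2)+a\one:\ t\in\mathbb R,\ a\ge0\big\}.
\]
The curve $(b(1-t),b(t))$ is the graph of a decreasing involution $h$ with $h(\sqrt c)=\sqrt c$. Let $\mathcal A(D)$ be the set of points on or below it. We claim that, for two symmetric models,
\begin{equation}\label{eq:square}
D\succeq\Dt\quad\Longleftrightarrow\quad\mathcal A(\Dt)\cap(-1,1)^2\subset\mathcal A(D).
\end{equation}
For $u\le0$, the largest $x_2$ with $(u^2,x_2)\in\Reg(D)$ is $h(u)^2$. So (P) says that $h(u)\ge\tilde h(u)\wedge1$ for $-1<u\le0$. By symmetry, this is the inclusion outside $(0,1)^2$.

It suffices to check (C) at the minimal points of $\Reg(D)$, which are $(u^2,h(u)^2)$ with $u,h(u)\ge0$. If a coordinate is at least $1$, one of the points $\bar y^k$ serves as $y$. Otherwise a suitable $y$ exists exactly when $\tilde h(u)\le h(u)$. Thus the inclusion implies (C). Conversely, suppose that a point of $(0,1)^2$ lies in $\mathcal A(\Dt)\setminus\mathcal A(D)$. The segment from it to the origin meets the graph of $h$ at a point where $\tilde h>h$, so (C) fails. This proves~\eqref{eq:square}.

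For $\Gau_g$ we have $b(t)=2\sqrt g\,t$, and $\mathcal A$ is the half-plane $u_1+u_2\le2\sqrt g$. For a general model let $r(t)=b(t)+b(1-t)$, so that $r(\frac12)=2\sqrt c$. For $t>\frac12$ and $0<w<1$ we have $|(1-t)w-\frac12|>|tw-\frac12|$. Hence $B(1-t)\ge B(t)$, and
\begin{equation}\label{eq:r}
r'(t)=\frac{V(t)}2\Big(\frac1{\sqrt{B(t)}}-\frac1{\sqrt{B(1-t)}}\Big)\ge0\qquad(t>\tfrac12),
\end{equation}
with strict inequality unless $V$ is constant.

By~\eqref{eq:r}, the set $\mathcal A(sD)=\sqrt s\,\mathcal A(D)$ contains the half-plane $u_1+u_2\le2\sqrt{sc}$. Its boundary passes through $(\sqrt{sc},\sqrt{sc})$, and it contains the whole square when $sc\ge1$. By~\eqref{eq:square}, $sD$ dominates the profile of $\Gau_g$ exactly when $sc\ge g\wedge1$. This is the first formula.

In the other direction, the profile of $\Gau_{sg}$ dominates $D$ exactly when $2\sqrt{sg}$ is at least the supremum of $u_1+u_2$ over $\mathcal A(D)\cap(-1,1)^2$. For $c\ge1$ the supremum is $2$. For $c<1$ we have $b(t^*)=1$, and by~\eqref{eq:r} the supremum is $r(t^*)=1+b(1-t^*)$. Since $b(1-t^*)^2=1+d'(t^*)$, this equals $2\sqrt{c^+}$, which is the second formula. Finally, $2\sqrt c\le r(t^*)<1+\sqrt c$, with equality on the left exactly when $V$ is constant. \hfill$\square$

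\section{Incomplete Weighted Graphs and Their Gaussian Approximation}

Suppose that an edge between communities $i$ and $j$ is present with probability $a_{ij}\theta$, where $a_{ij}>0$, and then carries a weight with a fixed density $g_{ij}$. If the ratios of these densities have moments of all orders, then (A1) holds, and
\[
D(\alpha)=\sum_j\rho_j\Big(\sum_k\alpha_ka_{kj}-\int\prod_k\big(a_{kj}g_{kj}(w)\big)^{\alpha_k}dw\Big).
\]
In the symmetric case with $c>0$, the fourth derivative of $d$ at $\frac12$ is negative, so $d$ is not quadratic. For $c<1$, Theorem~\ref{thm:gauss} then gives $c<c^+$. The graph can produce $\Gau_g$ for $g<c$ and can be produced from $\Gau_g$ for $g>c^+$. For $c<g<c^+$, both deficiencies tend to one. Thus no $\Gau_g$ is equivalent to such a graph.

For a concrete case, let all $a_{ij}=a$ and let the weights be $\mathcal N(\pm\mu,1)$. Then
\[
d(t)=a\big(1-e^{-2\mu^2t(1-t)}\big),\qquad c=a\big(1-e^{-\mu^2/2}\big).
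\]
If $2a\mu^2=1$, then $t^*=1$ and $c^+=\frac14$, while $c\to0$ as $\mu$ grows. The ratio $c^+/c$ is therefore unbounded.

Matching two moments, as in~\cite[Corollary~1]{en}, gives the divergence $a\mu^2/(2+2\mu^2)$, which is smaller than $c$. For $a=\mu=2$ it equals $0.8$, whereas $c\approx1.73$ and exact recovery is possible by~\cite[Thm.~3.2]{adl}. So the moment-matched condition is not necessary for exact recovery. The strongest Gaussian model that the graph can produce, when $c<1$, is found by matching the Hellinger distance. It remains to show that this conversion exists for arbitrary weights, including Gaussian weights with unequal variances, for which (A1) fails.

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $E$ be the set where $|\log(dP/dQ)|>1$, including infinite values, and put $m=(P+Q)(E)$. On $E$ we have $dP+dQ\le C(\sqrt{dP}-\sqrt{dQ})^2$, so $m=O(\theta)$. Fix $\epsilon>0$. Replace each weight, independently with probability $\epsilon m$, by a sample from the normalized restriction of $P+Q$ to $E$. This is a Markov kernel that does not depend on $\sigma$.

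Each of the two laws moves by $O(\sqrt{\epsilon\theta})$ in Hellinger distance. Their log-likelihood ratio is now bounded, and their squared Hellinger distance is $O(\theta)$, so (A1) holds. By the derivative bounds at the start of Section~III, every subsequence has a further subsequence along which the limit~\eqref{eq:profile} exists. Its divergence is at least $c-C\sqrt\epsilon$, which exceeds $g$ for small $\epsilon$. Theorems~\ref{thm:main} and~\ref{thm:gauss} show that the deficiency tends to zero along that subsequence, and hence along the whole sequence.
\end{proof}

\end{document}
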